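# Semi-Global Exponential Optimal Output Consensus of Analytic Agents with Bounded Zero Dynamics via Lipschitz Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies distributed optimal output consensus of uncertain nonlinear agents in normal form. The digraph is fixed, strongly connected and possibly unbalanced, and the costs are strongly convex with Lipschitz gradients. Zhang, Liu, Wang and Ji solved this problem semi-globally by output feedback. They assumed a neutrally stable linear exosystem, solvable regulator equations, a polynomial steady-state input, and globally asymptotically and locally exponentially stable zero dynamics. For real analytic agents and exosystems, with parameters and exogenous signals in compact sets, we replace these four hypotheses by uniform boundedness of the zero dynamics. A locally Lipschitz, time-invariant controller then gives semi-global convergence at any prescribed exponential rate, with bounds on the outputs and inverse dynamics that do not depend on the rate. The boundedness condition is also necessary for this property. The key step shows that an analytic system of dimension $d$ has, on each compact set, an internal model of order $2d+1$ with linear dynamics and a Lipschitz readout. Analyticity cannot be replaced by smoothness in the main theorem. A companion theorem for nonanalytic agents contains the earlier solvability result.

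## I. Introduction

Distributed optimization asks a network of agents to minimize a sum of private costs by exchanging information with their neighbors. Continuous-time algorithms are available for balanced digraphs [2] and for unbalanced ones [3]. When the decision variables are outputs of physical plants, the task becomes the distributed optimal output consensus (DOOC) problem. For uncertain nonlinear agents it is usually solved in two layers, with a coordinator that computes the minimizer and local regulators that follow it [4], [5].

Zhang, Liu, Wang and Ji [1] gave a semi-global output feedback solution for agents in normal form over unbalanced digraphs. Their local regulator is finite-dimensional, time-invariant and Lipschitz. It relies on a linear internal model, so the exosystem must be linear and the steady-state input must be a polynomial in the exogenous signal. The zero dynamics must be globally asymptotically and locally exponentially stable.

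Output regulation theory offers several ways to relax these hypotheses. Byrnes and Isidori [6] use a nonlinear internal model, but assume that the steady-state input satisfies a Lipschitz differential equation. Marconi, Praly and Isidori [7] remove this immersion assumption when the zero dynamics have an asymptotically stable compact attractor. Their regulator is only guaranteed to be continuous and has no guaranteed rate. Approximations of it give practical regulation [8]. Locally Lipschitz regulators for asymptotically stable, non-hyperbolic zero dynamics are obtained in [9] under an extra detectability hypothesis. For the underlying Luenberger observers, $2d+1$ states suffice for a continuous inverse [10], [11], while a Lipschitz inverse is obtained under additional observability conditions [10], [12]. The recent global designs [13] and [14] assume, respectively, a polynomial steady-state input and an immersion, and both assume input-to-state stable inverse dynamics. Sliding mode controllers [15] reject disturbances exactly, but are not Lipschitz.

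This note shows that, for analytic models, Lipschitz regulators require neither an immersion assumption nor an attractor. The costs and the network are as in [1], and all results are semi-global. The contributions are as follows.

1) Every analytic system of dimension $d$ has, on each compact set, an internal model with linear dynamics of order $2d+1$ and a globally Lipschitz readout (Theorem 1). No observability or excitation condition is needed. For analytic data this upgrades the continuous readout of [7] to a Lipschitz one. In general the readout cannot be differentiable.

2) For analytic agents driven by a bounded analytic exosystem, DOOC at every exponential rate, without peaking of the outputs or the inverse dynamics, is achievable if and only if the zero dynamics are uniformly bounded (Theorem 3). The exosystem may be chaotic. The zero dynamics may be conservative, a case outside [1], [6], [7] and [9]. The statement is false for $C^\infty$ agents (Proposition 1).

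3) For nonanalytic agents with the stable zero dynamics of [1], the polynomial steady-state input may be replaced by an analytic one, and the convergence is exponential (Theorem 4). This contains the solvability statement of [1, Theorem 3].

Section II gives preliminaries and states the problem. Section III contains the design and the main results, Section IV an example, and Section V the conclusion.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is a vector of ones, and $\operatorname{col}$ stacks vectors. The function $\operatorname{sat}_\delta$ is the projection of $\mathbb R$ onto $[-\delta,\delta]$. Analytic means real analytic.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

Let $\mathcal G$ be a digraph on $\{1,\dots,N\}$ with Laplacian $\mathcal L$ and weights $a_{ij}\ge0$, where $a_{ij}>0$ means that agent $i$ receives from agent $j$. If $\mathcal G$ is strongly connected, the following facts hold [16]. There is a positive vector $\pi$ with $\pi^{\mathrm T}\mathcal L=0$ and $\pi^{\mathrm T}\mathbf 1=1$. The matrix $e^{-\mathcal Lt}$ has a positive diagonal and tends to $\mathbf 1\pi^{\mathrm T}$ exponentially. The form $r^{\mathrm T}\operatorname{diag}(\pi)\mathcal Lr$ is nonnegative and vanishes only on multiples of $\mathbf 1$.

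### B. Analytic Geometry

A set or map is called *definable* if it is definable in the o-minimal structure $\mathbb R_{\rm an}$ [17]. This means that it can be described by polynomial inequalities, analytic functions restricted to compact cubes, Boolean operations and quantifiers over real variables. Closures of definable sets are definable. We use three standard facts.

**(F1)** The ring of germs of analytic functions at a point of $\mathbb R^k$ is Noetherian [18].

**(F2)** A definable map does not increase the dimension of a definable set, and preserves it if its fibers are finite. A definable subset of $\mathbb R^k$ of dimension less than $k$ has measure zero [19, Chs. 3–4].

**(F3)** If $\mathcal A$ is definable and nonempty, then $\dim(\overline{\mathcal A}\setminus\mathcal A)<\dim\mathcal A$ [19, Ch. 4].

### C. Problem Formulation

Consider the agents

$$
\begin{aligned}
\dot z_i&=f_{i0}(z_i,y_i,v,w),\\
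\dot x_{ik}&=x_{i(k+1)},\qquad k=1,\dots,n_i-1,\\
\dot x_{in_i}&=f_{i1}(z_i,x_i,v,w)+b_i(z_i,x_i,v,w)u_i,\\
y_i&=x_{i1},\qquad i=1,\dots,N,
\end{aligned}\tag{1}
$$

with $z_i\in\mathbb R^{n_{z_i}}$, $x_i\in\mathbb R^{n_i}$ and $u_i,y_i\in\mathbb R$. The vector $w\in\mathbb R^{n_w}$ is an unknown constant, and $v\in\mathbb R^{n_v}$ is an unmeasured signal generated by

$$\dot v=S(v,w).\tag{2}$$

The functions $f_{i0},f_{i1},b_i,S$ are continuously differentiable, and $b_i>0$. Throughout, $(v(0),w)$ ranges over a given compact set $\mathbb V_0\times\mathbb W$. The model of [1] is the case in which $b_i$ depends only on $w$ and (2) is a known linear system.

Agent $i$ has a private cost $c_i:\mathbb R\to\mathbb R$, and $s^\star$ denotes the minimizer of $\sum_ic_i$. We consider finite-dimensional controllers

$$u_i=\kappa_{i1}(y_i,\upsilon_i),\qquad \dot\upsilon_i=\kappa_{i2}\big(y_i,\upsilon_i,(\upsilon_j)_{a_{ij}>0}\big),\tag{3}$$

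where $\kappa_{i1},\kappa_{i2}$ are locally Lipschitz and may use $\nabla c_i$. Initial data are called *$R$-admissible* if all $z_i(0)$, $x_i(0)$ and controller states have norm at most $R$, apart from auxiliary variables whose initial values are fixed by the design.

The zero dynamics of agent $i$ at the optimum are

$$\dot z_i=f_{i0}(z_i,s^\star,v,w).\tag{4}$$

With $x^s=\operatorname{col}(s,0,\dots,0)$, the input that holds the output at a constant value $s$ is

$$u_i^\circ(z_i,s,v,w)=-\frac{f_{i1}(z_i,x^s,v,w)}{b_i(z_i,x^s,v,w)}.\tag{5}$$

**Problem 1.** For each $R>0$, find $B>0$ with the following property. For every $\mu>0$ there is a controller (3) under which all solutions with $R$-admissible initial data exist and are bounded on $[0,\infty)$, and satisfy

$$\|z_i(t)\|\le B,\qquad |y_i(t)-s^\star|\le Be^{-\mu t},\qquad t\ge0.\tag{6}$$

Note that $B$ does not depend on $\mu$. The problem posed in [1] asks only for boundedness and $y_i\to s^\star$.

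**Assumption 1.** Each $c_i$ is differentiable and $\varpi_i$-strongly convex, and $\nabla c_i$ is $l_i$-Lipschitz.

**Assumption 2.** The digraph $\mathcal G$ is strongly connected.

**Assumption 3.** The solutions of (2) from $\mathbb V_0\times\mathbb W$ stay in a compact set $\mathbb V$ for $t\ge0$.

**Assumption 4.** The functions $S$, $f_{i0}$ and $u_i^\circ$ are analytic.

**Assumption 5.** For each $R>0$ there is $Z>0$ such that every solution of (2), (4) with $\|z_i(0)\|\le R$ satisfies $\|z_i(t)\|\le Z$ for all $t\ge0$.

**Remark 1.** Assumptions 1 and 2 are those of [1]. Assumption 4 holds whenever (1) and (2) are analytic. Assumption 5 does not require a steady state of (4), or convergence of its solutions to any set.

## III. Main Results

The controller has the architecture of [1]: a coordinator, an internal model, a high-gain observer and a saturated stabilizer. There are two changes. The coordinator is accelerated, and the internal model is given a Lipschitz readout that reproduces (5) along all solutions of the zero dynamics in a compact set, including transient ones.

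### A. Distributed Optimal Coordinator Design

We use the coordinator of [1], [5], which builds on [2], [3], with a speed factor $\rho>0$:

$$
\begin{aligned}
\dot r_i&=-\rho\Big[\frac{\nabla c_i(r_i)}{\xi_i^i}+\alpha_1\sum_ja_{ij}(r_i-r_j)+\alpha_2\zeta_i\Big],\\
\dot\zeta_i&=\rho\,\alpha_1\sum_ja_{ij}(r_i-r_j),\qquad
\dot\xi_i=-\rho\sum_ja_{ij}(\xi_i-\xi_j).
\end{aligned}\tag{7}
$$

Here $\zeta_i(0)=0$, the vector $\xi_i(0)\in\mathbb R^N$ is the $i$th unit vector, and $\xi_i^i$ is the $i$th entry of $\xi_i$. The function $\xi_i^i(t)=[e^{-\rho\mathcal Lt}]_{ii}$ has a lower bound $\underline\xi>0$. Replacing the denominator by $\max\{\xi_i^i,\underline\xi\}$ therefore leaves the solutions unchanged and makes (7) locally Lipschitz everywhere.

The next lemma is [5, Theorem 1] with the uniformity needed below. It is proved in Appendix A.

**Lemma 1.** Under Assumptions 1 and 2, there are $\alpha_1,\alpha_2,\mu_c>0$ and, for each $R$, a constant $C_R$ with the following property. For every $\rho>0$ and all $|r_i(0)|\le R$, the solution of (7) is bounded and

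$$|r_i(t)-s^\star|\le C_Re^{-\rho\mu_ct}.\tag{8}$$

### B. Lipschitz Internal Model Design

**Theorem 1.** Let $F:\mathbb R^d\to\mathbb R^d$ and $q:\mathbb R^d\to\mathbb R$ be analytic, and let $\mathbb K\subset\mathbb R^d$ be a compact cube. For almost every $\theta\in[1,2]^{2d+1}$ and all sufficiently small $\varepsilon>0$, the matrix $M=-\varepsilon^{-1}\operatorname{diag}(\theta)$ has the following property. There are Lipschitz maps $\tau:\mathbb K\to\mathbb R^{2d+1}$ and $\gamma:\mathbb R^{2d+1}\to\mathbb R$, and a constant $C$, such that

$$\gamma(\tau(\omega))=q(\omega),\qquad\omega\in\mathbb K,\tag{9}$$

and every $C^1$ curve $\omega(t)$ in $\mathbb K$ satisfies, for almost every $t$,

$$\Big\|\frac{d}{dt}\tau(\omega)-M\tau(\omega)-\mathbf 1q(\omega)\Big\|\le C\|\dot\omega-F(\omega)\|.\tag{10}$$

*Proof.* **Step 1.** *The output satisfies a Lipschitz differential equation.* Let $q_k$ be the $k$th Lie derivative of $q$ along $F$, and put

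$$\Delta_k(\omega,\omega')=q_k(\omega)-q_k(\omega').$$

Then $\Delta_{k+1}=\mathcal D\Delta_k$, where $\mathcal D$ is the Lie derivative along $\operatorname{col}(F(\omega),F(\omega'))$.

Fix a point of $\mathbb K\times\mathbb K$. By (F1), the ideals generated by the germs of $\Delta_0,\dots,\Delta_{k-1}$ at this point stabilize as $k$ grows. Hence, for some $k\ge1$, the function $\Delta_k$ is a linear combination of $\Delta_0,\dots,\Delta_{k-1}$ with coefficients analytic on a neighborhood $U$ of the point. Apply $\mathcal D$ to this identity repeatedly, each time substituting the identity for $\Delta_k$. It follows that every $\Delta_j$ with $j\ge k$ is such a combination on the same neighborhood $U$.

Cover $\mathbb K\times\mathbb K$ by finitely many open sets, each relatively compact in one of these neighborhoods. Let $\nu$ be the largest of their indices $k$, and set $Q=\operatorname{col}(q_0,\dots,q_{\nu-1})$. The coefficients expressing $\Delta_\nu$ are bounded on each set of the cover. Thus, for some $L>0$,

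$$|q_\nu(\omega)-q_\nu(\omega')|\le L\|Q(\omega)-Q(\omega')\|,\qquad\omega,\omega'\in\mathbb K.\tag{11}$$

For $\chi=\operatorname{col}(\chi_0,\dots,\chi_{\nu-1})\in\mathbb R^\nu$, define

$$\varphi(\chi)=\min_{\omega\in\mathbb K}\{q_\nu(\omega)+L\|\chi-Q(\omega)\|\},\qquad G(\chi)=\operatorname{col}(\chi_1,\dots,\chi_{\nu-1},\varphi(\chi)).$$

The function $\varphi$ is $L$-Lipschitz, and (11) gives $\varphi\circ Q=q_\nu$ on $\mathbb K$. Hence $G$ is globally Lipschitz with constant $L_1=1+L$, and $\frac{\partial Q}{\partial\omega}F=G\circ Q$ on $\mathbb K$.

**Step 2.** *Linear filters.* Let $X(t,\chi)$ be the flow of $G$, and let $X_0$ be its first entry. For $\lambda\ge2L_1$, put

$$T_\lambda(\chi)=\int_{-\infty}^0e^{\lambda t}X_0(t,\chi)\,dt.$$

The flow grows at most like $e^{L_1|t|}$ and is Lipschitz in $\chi$ with constant $e^{L_1|t|}$. Hence $T_\lambda$ is well defined and Lipschitz. Along the flow it satisfies $\dot T_\lambda=-\lambda T_\lambda+X_0$. Integrating by parts $\nu$ times gives

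$$\lambda T_\lambda(\chi)=\sum_{k=0}^{\nu-1}(-\lambda)^{-k}\chi_k+\lambda(-\lambda)^{-\nu}\int_{-\infty}^0e^{\lambda t}\varphi(X(t,\chi))\,dt.$$

Since $\lambda/(\lambda-L_1)\le2$, we obtain

$$\Big|\lambda\big(T_\lambda(\chi)-T_\lambda(\chi')\big)-\sum_{k=0}^{\nu-1}(-\lambda)^{-k}(\chi_k-\chi_k')\Big|\le2L\lambda^{-\nu}\|\chi-\chi'\|.\tag{12}$$

For $\varepsilon\le1/(2L_1)$, define $\tau_j=T_{\theta_j/\varepsilon}\circ Q$ for $j=1,\dots,2d+1$. Let $\omega(t)$ be a $C^1$ curve in $\mathbb K$, and put $\chi(t)=Q(\omega(t))$. Then

$$\dot\chi=G(\chi)+\frac{\partial Q}{\partial\omega}\big(\dot\omega-F(\omega)\big).$$

Consequently, as $t'\downarrow0$,

$$\|\chi(t+t')-X(t',\chi(t))\|\le C\|\dot\omega(t)-F(\omega(t))\|\,t'+o(t').$$

Since each $T_\lambda$ is Lipschitz, (10) follows wherever the locally Lipschitz function $\tau(\omega(t))$ is differentiable.

**Step 3.** *Choice of $2d+1$ poles.* If $q$ is constant on $\mathbb K$, take $\gamma$ constant. Otherwise define

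$$J(\varepsilon,\omega,\omega')=\operatorname{col}(\Delta_0,\varepsilon\Delta_1,\dots,\varepsilon^{\nu-1}\Delta_{\nu-1}),$$

$$\mathcal A=\big\{(\varepsilon,J/\|J\|):0<\varepsilon\le1,\ \omega,\omega'\in\mathbb K,\ J\ne0\big\},\qquad
\mathcal A_0=\{\sigma:(0,\sigma)\in\overline{\mathcal A}\}.$$

The set $\mathcal A$ is definable, and $\dim\mathcal A\le2d+1$ by (F2). The set $\mathcal A_0$ consists of unit vectors. Since $\{0\}\times\mathcal A_0\subset\overline{\mathcal A}\setminus\mathcal A$, (F3) gives $\dim\mathcal A_0\le2d$.

For $\sigma\ne0$, the function $P_\sigma(\lambda)=\sum_{k<\nu}(-\lambda)^{-k}\sigma_k$ has finitely many zeros. Therefore the definable set

$$\{(\sigma,\theta)\in\mathcal A_0\times[1,2]^{2d+1}:P_\sigma(\theta_j)=0\text{ for all }j\}$$

has finite fibers over $\mathcal A_0$. By (F2), its dimension is at most $2d$, and its projection to the $\theta$ variables has measure zero. Fix $\theta$ outside this projection.

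There are $\varsigma,\varepsilon_0>0$ such that $\max_j|P_\sigma(\theta_j)|\ge2\varsigma$ whenever $(\varepsilon,\sigma)\in\mathcal A$ and $\varepsilon\le\varepsilon_0$. Otherwise compactness of the unit sphere would produce $\sigma\in\mathcal A_0$ with $P_\sigma(\theta_j)=0$ for all $j$.

Apply (12) with $\lambda=\theta_j/\varepsilon$, $\chi=Q(\omega)$ and $\chi'=Q(\omega')$. The sum in (12) equals $P_J(\theta_j)$. The right-hand side is at most $2L\varepsilon\|J\|$, because $\|J\|\ge\varepsilon^{\nu-1}\|\chi-\chi'\|$. For $\varepsilon\le\min\{\varepsilon_0,\varsigma/(2L),1/(2L_1)\}$, it follows that

$$\frac2\varepsilon\|\tau(\omega)-\tau(\omega')\|\ge\varsigma\|J\|\ge\varsigma|q(\omega)-q(\omega')|.$$

This is also true when $J=0$. Hence the globally Lipschitz function

$$\gamma(\eta)=\min_{\omega\in\mathbb K}\Big\{q(\omega)+\frac{2}{\varsigma\varepsilon}\|\eta-\tau(\omega)\|\Big\}\tag{13}$$

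satisfies (9). ∎

**Remark 2.** Noetherian arguments on pairs of states are classical in observability theory, where they show that finitely many derivatives determine the output [20]. Step 1 uses the ideal itself, and not only its zero set, which is what yields the Lipschitz bound (11). A bound of this kind is an assumption in [6]. The filters and the expansion of Step 2 come from [10]. Generic choices of $2d+1$ measurements appear in [11] and [21]. Step 3 applies the dimension count to limits of rescaled secant directions, so that the Lipschitz bound survives the reduction of order. Formula (13) is McShane's extension, used for internal models in [8].

**Remark 3.** In general $\gamma$ cannot be differentiable, whatever the order of the Hurwitz matrix $M$. Take $\dot v_1=wv_2$, $\dot v_2=-wv_1$, $\dot w=0$, $q=v_1$ and $\mathbb K=[-2,2]^3$. On the periodic solutions, (9) and (10) force

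$$\gamma\big(A\operatorname{Re}[(\mathrm iwI-M)^{-1}\mathbf 1e^{\mathrm iwt}]\big)=A\cos wt,\qquad A\in[0,1],\ w\in[1,2].$$

If $\gamma$ were differentiable at $0$, letting $A\to0$ would give $\gamma'(0)(\mathrm iwI-M)^{-1}\mathbf 1=1$ for all $w\in[1,2]$. This is impossible for a strictly proper rational function. The scaling obstruction is the one identified in [22].

### C. Reference-Tracking Controller Design

We now fix an agent, omit its index, and write $m=n-1$. The observer is

$$\dot{\tilde x}_k=\tilde x_{k+1}+\binom nkh^k(y-\tilde x_1),\qquad k=1,\dots,n,\tag{14}$$

with $\tilde x_{n+1}=0$. The internal model and the control law are

$$
\dot\eta=M\eta+\mathbf 1u,\qquad
u=\gamma(\eta)-\operatorname{sat}_\delta(K\tilde\vartheta),\qquad
\tilde\vartheta=\sum_{k=0}^m\binom mkg^{-k}\tilde x_{k+1}-r.\tag{15}
$$

The right-hand sides of (14) and (15) are globally Lipschitz. The saturation protects the plant from observer peaking, as in [23] and [1].

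A $C^1$ function $E:[0,\infty)\to(0,1]$ is called a *$\mu$-envelope* if $E(0)=1$ and $\dot E\ge-\mu E$. Suppose that $f$ is absolutely continuous and $\dot f=-k(t)(f-\psi)$ with $k(t)\ge2\mu$. Then

$$|f(t_0)|\le AE(t_0)\ \text{ and }\ |\psi|\le\tfrac12AE\quad\Longrightarrow\quad|f|\le AE\ \text{ for }t\ge t_0.\tag{16}$$

Indeed, $\frac d{dt}(\pm f-AE)\le-k(\pm f-AE)$.

**Theorem 2.** Let Assumption 3 hold. Let $R_1\ge\max\{1,|s^\star|\}$ and $B_1=2^{2n+1}R_1$. Let $E$ be a $\mu$-envelope with $\mu>0$, and let $F,q$ be analytic on $\mathbb R^d$. Suppose that there is $C_0$ with the following property. Whenever $\|z(0)\|\le R_1$ and $|y-s^\star|\le B_1E$ on an interval $[0,t^*)$, there is a $C^1$ curve $\omega$ on that interval such that

$$\|z\|+\|\omega\|\le C_0,\qquad\|\dot\omega-F(\omega)\|+|u^\circ(z,s^\star,v,w)-q(\omega)|\le C_0E.\tag{17}$$

Then there are a matrix $M$ of order $2d+1$, a Lipschitz function $\gamma$, and constants $g,K,\delta,h$ for which the following holds. For every continuous $r$ with $|r-s^\star|\le R_1E$, and all $z(0),x(0),\eta(0),\tilde x(0)$ of norm at most $R_1$, the solution of (1), (14), (15) exists and is bounded on $[0,\infty)$, and $|y-s^\star|\le B_1E$.

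*Proof.* Take $g=\max\{1,2\mu\}$. Take $M,\tau,\gamma$ from Theorem 1 with $\mathbb K=[-C_0,C_0]^d$ and $1/\varepsilon\ge2\mu$. Define

$$\vartheta_j=\Big(1+\frac1g\frac d{dt}\Big)^j(y-s^\star),\quad j=0,\dots,m,\qquad\vartheta=\vartheta_m,\qquad\Theta=2^{n+2}R_1.$$

The $\vartheta_j$ are linear coordinates for $x-x^{s^\star}$, and $|\vartheta_j(0)|\le2^nR_1$. Let $[0,t^*)$ be the largest interval on which the solution exists and $|\vartheta|<\Theta E$. All estimates below are on this interval.

Constants denoted by $C$ are independent of $K,\delta,h$, and constants denoted by $C'$ are independent of $h$. Neither kind depends on the initial data, $w$, $r$ or $t^*$.

**Step 1.** *The plant state.* For $j<m$ we have $\dot\vartheta_j=-g(\vartheta_j-\vartheta_{j+1})$. By (16), $|\vartheta_j|\le2^{m-j}\Theta E$. Hence $|y-s^\star|\le B_1E$ and $\|x-x^{s^\star}\|\le CE$, and (17) applies. By (5) and (17), $|f_1+bq(\omega)|\le CE$. With $\beta=g^{-m}b$, we therefore have

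$$\dot\vartheta=\beta\,(u-q(\omega))+\phi,\qquad|\phi|\le CE,\qquad C^{-1}\le\beta\le C,\tag{18}$$

where $\phi=g^{-m}(f_1+bq(\omega))+\sum_{k<m}\binom mkg^{-k}x_{k+2}$.

**Step 2.** *The internal model.* Regard $\beta$ as a function of $(z,v,\vartheta_0,\dots,\vartheta_{m-1},\vartheta)$, and set

$$\Upsilon=\int_0^\vartheta\frac{d\sigma}{\beta(z,v,\vartheta_0,\dots,\vartheta_{m-1},\sigma)}.$$

The derivatives of $z,v,\vartheta_0,\dots,\vartheta_{m-1}$ do not contain $u$ and are bounded by $C$. Hence $|\Upsilon|\le CE$ and $|\dot\Upsilon-\dot\vartheta/\beta|\le CE$. By (18), $|u-q(\omega)-\dot\Upsilon|\le CE$.

It follows from (10) and (17) that $\tilde\eta=\eta-\tau(\omega)-\mathbf 1\Upsilon$ satisfies $\|\dot{\tilde\eta}-M\tilde\eta\|\le CE$ almost everywhere. Applying (16) to each entry gives $\|\tilde\eta\|\le CE$. Since $\gamma$ is Lipschitz, (9) yields

$$|\gamma(\eta)-q(\omega)|\le CE.\tag{19}$$

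The constants in (18) and (19) do not depend on $K$. We can thus choose $K$, and then $\delta$, so that

$$K\beta\ge2\mu,\qquad|\gamma(\eta)-q(\omega)+\phi/\beta|\le KE,\qquad\delta=K(\Theta+R_1+1).\tag{20}$$

**Step 3.** *The observer.* Let $h\ge1$ and $\epsilon_k=h^{n-k}(x_k-\tilde x_k)$. Then

$$\dot\epsilon=hH\epsilon+\operatorname{col}(0,\dots,0,\dot x_n),\qquad\|\epsilon(0)\|\le2R_1h^m,$$

where $H$ is a fixed matrix with characteristic polynomial $(\lambda+1)^n$. Moreover,

$$\tilde\vartheta=\vartheta-(r-s^\star)+\tilde\epsilon,\qquad|\tilde\epsilon|\le2^m\|\epsilon\|.$$

By (19), $|u-q(\omega)|\le CE+K|\tilde\vartheta|$. Hence $|\dot x_n|\le C'(E+\|\epsilon\|)$.

Let $W=\epsilon^{\mathrm T}P\epsilon$, where $H^{\mathrm T}P+PH=-I$. There is $\varsigma>0$, depending only on $n$, such that for all large $h$,

$$\dot W\le-h\|\epsilon\|^2+C'\|\epsilon\|(E+\|\epsilon\|)\le-2\varsigma hW+C'E^2/h.$$

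For $t'\le t$ we have $E(t')\le e^{\mu(t-t')}E(t)$. If $\varsigma h\ge2\mu$, integration therefore gives

$$W(t)\le C'\big(h^{2m}e^{-\varsigma ht}+h^{-2}\big)E(t)^2.$$

Put $t_h=h^{-1/2}$. For all large $h$, it follows that $|\tilde\epsilon|\le E$ for $t\ge t_h$.

**Step 4.** *The interval is unbounded.* By (18), (19) and the saturation, $|\dot\vartheta|\le C'$. For large $h$ and $t\le t_h$, we thus have

$$|\vartheta|\le2^nR_1+C't_h\le\tfrac12\Theta e^{-\mu t_h}\le\tfrac12\Theta E.$$

For $t\ge t_h$ we have $|K\tilde\vartheta|\le\delta$, so the saturation is inactive. Equation (18) becomes

$$\dot\vartheta=-K\beta(\vartheta-\psi),\qquad\psi=r-s^\star-\tilde\epsilon+\frac{\gamma(\eta)-q(\omega)+\phi/\beta}{K}.$$

By (20), $|\psi|\le3R_1E\le\frac38\Theta E$. Now (16) shows that $|\vartheta|\le\frac34\Theta E$ on all of $[0,t^*)$. Steps 1–3 bound all states on this interval. By maximality, $t^*=\infty$. ∎

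It remains to verify (17). Bounded zero dynamics need not tolerate persistent perturbations, however small. They do tolerate perturbations that decay fast enough, as the next lemma shows. Its proof is in Appendix B.

**Lemma 2.** Let Assumptions 3 and 5 hold. Given $R_1,B_1>0$, there are $Z,\mu_1>0$ with the following property. If $\mu\ge\mu_1$, $\|z(0)\|\le R_1$ and $|y-s^\star|\le B_1e^{-\mu t}$ on $[0,t^*)$, then $\|z\|\le Z$ on $[0,t^*)$.

We can now state the main result.

**Theorem 3.** Under Assumptions 1–4, Problem 1 is solvable if and only if Assumption 5 holds. In that case it is solved by (7), (14) and (15), with

$$\dim\eta_i=2(n_{z_i}+n_v+n_w)+3.$$

This order does not depend on $R$, on $\mu$, or on the nonlinearities.

*Proof.* *Sufficiency.* Given $R$, choose $R_1\ge\max\{1,R,|s^\star|,C_R\}$. For each agent, put $B_1=2^{2n+1}R_1$ and take $Z,\mu_1$ from Lemma 2. Let $B$ be the largest of all the numbers $B_1$ and $Z$. It does not depend on $\mu$.

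A controller that achieves (6) for one rate also achieves it for all smaller rates. We may therefore assume that $\mu\ge\mu_1$ for every agent. Put $E=e^{-\mu t}$ and $\rho=\mu/\mu_c$. By Lemma 1, $|r_i-s^\star|\le R_1E$.

On the space of the variables $(z,s,v,w)$, which has dimension $d=n_z+1+n_v+n_w$, define

$$F=\operatorname{col}\big(f_0(z,s,v,w),0,S(v,w),0\big),\qquad q=u^\circ.$$

Both are analytic. Take $\omega(t)=\operatorname{col}(z(t),s^\star,v(t),w)$. On any interval $[0,t^*)$ where $|y-s^\star|\le B_1E$, Lemma 2 and Assumption 3 bound $\omega$ uniformly. Hence

$$\|\dot\omega-F(\omega)\|=\|f_0(z,y,v,w)-f_0(z,s^\star,v,w)\|\le CE.$$

Thus (17) holds. Theorem 2 and Lemma 2 give boundedness and (6).

*Necessity.* Fix $R$, the corresponding $B$, and values of $v(0)$, $w$ and $z_i(0)$ with $\|z_i(0)\|\le R$. For each $\mu$, take a closed-loop solution $(z_i^\mu,y_i^\mu)$ with these data that satisfies (6). Then

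$$\|z_i^\mu\|\le B,\qquad|y_i^\mu-s^\star|\le B,\qquad\int_0^\infty|y_i^\mu-s^\star|\,dt\le B/\mu.$$

By Gronwall's inequality, $z_i^\mu$ converges as $\mu\to\infty$ to the solution of (4), uniformly on compact subintervals of its interval of existence. That solution is therefore bounded by $B$ and exists for all $t\ge0$. ∎

**Remark 4.** The design does not use the value of $s^\star$. The variable $s$ ranges over the cube $\mathbb K$, so an upper bound on $|s^\star|$ suffices. As in [1], the gains depend on the model and on bounds for the initial data, the network and the costs. The idea of treating non-exponential zero dynamics with an internal model is due to [9].

The next proposition shows that Assumption 4 cannot be weakened to smoothness.

**Proposition 1.** Let $p$ be a $C^\infty$ function that vanishes on $(-\infty,\frac12]$ and is positive elsewhere. Suppose that one of the agents is

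$$\dot z=z-z^3,\qquad\dot y=p(z)+u.$$

This agent satisfies Assumption 5. However, for $R\ge1$ and any $B,\mu>0$, no controller (3) gives bounded solutions satisfying (6) for all $R$-admissible initial data.

*Proof.* Assumption 5 holds because $|z(t)|\le\max\{1,|z(0)|\}$. Suppose that such a controller exists. Collect all closed-loop variables other than this agent's $z$ and $y$ in a vector $\Xi$. Then $\dot\Xi$ and $u$ are locally Lipschitz functions of $(\Xi,y)$. Fix $\Xi(0)$ and $y(0)$, and let $(\Xi^0,y^0,u^0)$ be the bounded solution with $z(0)=0$.

For $k\ge3$, take instead $z(0)=1/k$. Then $z$ reaches $\frac12$ at a time $t_k$, and $t_k\to\infty$. Up to that time, $(\Xi,y)=(\Xi^0,y^0)$. On $[t_k,t_k+1]$, (6) gives $|y-y^0|\le2Be^{-\mu t_k}$. Gronwall's inequality, applied in a fixed compact neighborhood of the first solution, shows that $\sup_{[t_k,t_k+1]}|u-u^0|\to0$. Hence

$$(y-y^0)(t_k+1)=\int_{t_k}^{t_k+1}p(z)\,dt+o(1).$$

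The integral is a positive constant independent of $k$, while the left-hand side tends to zero. This is a contradiction. ∎

Nonanalytic agents can still be treated when their zero dynamics are as stable as in [1]. The following assumption replaces Assumptions 4 and 5.

**Assumption 6.** The function $S$ is analytic, and each agent satisfies the following conditions.

(i) There is a $C^1$ function $z_i^\star(v,w)$ with $\frac{\partial z_i^\star}{\partial v}S(v,w)=f_{i0}(z_i^\star,s^\star,v,w)$.

(ii) For each $A>0$ there are $C_A,\varsigma_A>0$ such that, along (2), (4), the error $\bar z_i=z_i-z_i^\star$ satisfies
$$\|\bar z_i(t)\|\le C_Ae^{-\varsigma_A(t-t_0)}\|\bar z_i(t_0)\|$$
whenever $t\ge t_0\ge0$ and $\|\bar z_i(t_0)\|\le A$.

(iii) We have $u_i^\circ(z_i^\star,s^\star,v,w)=q_i(v,w,p_i)$, where $q_i$ is analytic and $p_i=p_i(s^\star,w)\in\mathbb R^{n_{p_i}}$ is bounded for $w\in\mathbb W$.

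Condition (i) is the regulator equation of [1]. Condition (ii) is its hypothesis of uniform global asymptotic and local exponential stability, needed here only at $s^\star$. A polynomial steady-state input satisfies (iii), with $p_i$ its vector of coefficients. A neutrally stable linear exosystem is analytic and satisfies Assumption 3. Thus the next theorem covers the systems of [1, Theorem 3].

**Theorem 4.** Under Assumptions 1–3 and 6, for each $R>0$ there are $B,\mu_0>0$ and a controller (7), (14), (15) with the following property. All solutions with $R$-admissible initial data exist and are bounded on $[0,\infty)$, and $|y_i(t)-s^\star|\le Be^{-\mu_0t}$.

*Proof.* Choose $R_1$ as in Theorem 3, and let $B=\max_i2^{2n_i+1}R_1$. The constants below are chosen common to all agents. Let $A\ge1$ bound $\|\bar z(0)\|$ for $\|z(0)\|\le R_1$. Choose $\ell>0$ with $C_Ae^{-\varsigma_A\ell}\le\frac14$, and put $\mu_0=(\ln2)/\ell$.

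Let $L_0$ be a Lipschitz constant of $f_0$ in $(z,y)$ on the region $\|\bar z\|\le C_AA+1$, $|y-s^\star|\le B$, $(v,w)\in\mathbb V\times\mathbb W$. Define

$$L=L_0e^{L_0\ell},\qquad\mu=\max\{\mu_0,8LB\},\qquad E=\Big(1-\frac{\mu_0}\mu\Big)e^{-\mu t}+\frac{\mu_0}\mu e^{-\mu_0t}.$$

Then $E$ is a $\mu$-envelope and $e^{-\mu t}\le E\le e^{-\mu_0t}$. Also, $LB\int_{j\ell}^\infty E\,dt\le2^{-j-2}$ for every integer $j\ge0$.

Suppose that $|y-s^\star|\le BE$ on $[0,t^*)$ and that $\|\bar z(j\ell)\|\le A2^{-j}$. Compare $z$ with the solution of (4) that starts from $z(j\ell)$. For $t\in[j\ell,(j+1)\ell]$ with $t<t^*$, Gronwall's inequality gives

$$\|\bar z(t)\|\le C_Ae^{-\varsigma_A(t-j\ell)}A2^{-j}+2^{-j-2}.$$

This estimate also shows that the region defining $L_0$ is not left. At $t=(j+1)\ell$ its right-hand side is at most $A2^{-j-1}$. By induction,

$$\|\bar z(t)\|\le2(C_AA+1)e^{-\mu_0t}\le CE(t).$$

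Hence (17) holds with $\omega=\operatorname{col}(v,w,p_i)$, $F=\operatorname{col}(S,0,0)$ and $q=q_i$. Take $\rho=\mu/\mu_c$, and apply Lemma 1 and Theorem 2. ∎

## IV. An Example

Take any costs and digraph satisfying Assumptions 1 and 2, and consider the agents

$$
\begin{aligned}
\dot z_{i1}&=z_{i2},\qquad\dot z_{i2}=z_{i1}-z_{i1}^3+y_i,\qquad\dot x_{i1}=x_{i2},\\
\dot x_{i2}&=w_1\sin(z_{i1}v_1)+e^{w_2x_{i1}v_2}+z_{i2}x_{i2}^3+\big(2+\cos(z_{i1}x_{i2})\big)u_i,
\end{aligned}
$$

with $y_i=x_{i1}$. Let the disturbance be generated by the Lorenz system

$$\dot v_1=10(v_2-v_1),\qquad\dot v_2=28v_1-v_2-v_1v_3,\qquad\dot v_3=v_1v_2-\tfrac83v_3.$$

Its solutions from any compact set are uniformly bounded, so Assumption 3 holds. The function

$$u_i^\circ=-\tfrac13\big(w_1\sin(z_{i1}v_1)+e^{w_2sv_2}\big)$$

is analytic, so Assumption 4 holds. The zero dynamics conserve the proper function

$$\mathcal H=\tfrac12z_{i2}^2-\tfrac12z_{i1}^2+\tfrac14z_{i1}^4-s^\star z_{i1},$$

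which gives Assumption 5. By Theorem 3, internal models of order $17$ achieve optimal output consensus from any given compact set at any prescribed exponential rate.

The result of [1] does not apply: the exosystem is nonlinear, $u_i^\circ$ is not a polynomial, and the zero dynamics are undamped. The attractor hypothesis of [7], [9] also fails. To see this, take a point that maximizes $\mathcal H$ on a given compact set. An arbitrarily small change of $z_{i2}$ increases $\mathcal H$, and the resulting solution cannot approach the set. Hence no compact set is asymptotically stable.

## V. Conclusion

For analytic agents in normal form driven by a bounded analytic exosystem, uniform boundedness of the zero dynamics is necessary and sufficient for semi-global optimal output consensus in the sense of Problem 1. The controller is locally Lipschitz and time-invariant, and the order of its internal model depends only on the dimensions of the model.

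The design requires the model to be known up to finitely many parameters. It gives no useful numerical bound on the gains, and evaluating the readout (13) may be expensive. Whether Assumption 6(iii) can be dropped for smooth agents with a neutrally stable linear exosystem is not settled here.

## Appendix A: Proof of Lemma 1

The factor $\rho$ only rescales time, so let $\rho=1$. Use the inner product $\langle a,a'\rangle=\sum_i\pi_ia_ia_i'$, with norm $|\cdot|_\pi$. Let $a_\perp$ be the part of $a$ orthogonal to $\mathbf 1$. By Section II-A, $\langle a,\mathcal La\rangle\ge\lambda_2|a_\perp|_\pi^2$ for some $\lambda_2>0$.

Define $\Gamma(r)=\operatorname{col}(\nabla c_i(r_i)/\pi_i)$ and

$$\tilde r=r-s^\star\mathbf 1,\qquad\tilde\zeta=\zeta+\Gamma(s^\star\mathbf 1)/\alpha_2,\qquad\tilde\Gamma=\Gamma(r)-\Gamma(s^\star\mathbf 1).$$

Since $\zeta(0)=0$, $\pi^{\mathrm T}\mathcal L=0$ and $\sum_i\nabla c_i(s^\star)=0$, we have $\langle\mathbf 1,\tilde\zeta\rangle=0$ for all $t$. With $\varpi_0=\min_i\varpi_i/\pi_i$ and $l_0=\max_il_i/\pi_i$, Assumption 1 gives

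$$\langle\tilde r,\tilde\Gamma\rangle\ge\varpi_0|\tilde r|_\pi^2,\qquad|\tilde\Gamma|_\pi\le l_0|\tilde r|_\pi.$$

The error equations are

$$\dot{\tilde r}=-\tilde\Gamma-\alpha_1\mathcal L\tilde r-\alpha_2\tilde\zeta+\psi,\qquad\dot{\tilde\zeta}=\alpha_1\mathcal L\tilde r,$$

where $\psi_i=(1/\pi_i-1/\xi_i^i)\nabla c_i(r_i)$. For some $C,\varsigma_1>0$, we have $|\psi|_\pi\le Ce^{-\varsigma_1t}(1+|\tilde r|_\pi)$.

Let $V=\frac12|\tilde r|_\pi^2+\frac12|\tilde r+\tilde\zeta|_\pi^2$. Then

$$\dot V=-2\langle\tilde r,\tilde\Gamma\rangle-\alpha_1\langle\tilde r,\mathcal L\tilde r\rangle-2\alpha_2\langle\tilde r_\perp,\tilde\zeta\rangle-\langle\tilde\zeta,\tilde\Gamma\rangle-\alpha_2|\tilde\zeta|_\pi^2+\langle2\tilde r+\tilde\zeta,\psi\rangle.$$

Choose $\alpha_2\ge l_0^2/\varpi_0$ and $\alpha_1\ge2\alpha_2/\lambda_2$. Young's inequality gives

$$\dot V\le-\varpi_0|\tilde r|_\pi^2-\tfrac{\alpha_2}4|\tilde\zeta|_\pi^2+\langle2\tilde r+\tilde\zeta,\psi\rangle\le-\varsigma_2V+Ce^{-\varsigma_1t}(1+V)$$

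for some $\varsigma_2>0$. Take $0<2\mu_c<\min\{\varsigma_1,\varsigma_2\}$. Gronwall's inequality yields $V(t)\le C(1+V(0))e^{-2\mu_ct}$, which proves boundedness and (8). ∎

## Appendix B: Proof of Lemma 2

Let $Z\ge R_1+1$ be the bound of Assumption 5 for the radius $R_1+1$. Let $L>0$ be a Lipschitz constant of $f_0$ in $(z,y)$ on the region $\|z\|\le Z+1$, $|y-s^\star|\le B_1$, $(v,w)\in\mathbb V\times\mathbb W$. Put $\mu_1=L(B_1+1)$.

Suppose that $\|z\|\le Z+1$ on $[0,t_1]$, where $t_1<t^*$. Let $\Pi$ be the projection onto the closed ball of radius $Z+1$. Solve the globally Lipschitz equation

$$\dot{\hat z}=f_0(\Pi\hat z,s^\star,v(t),w),\qquad\hat z(t_1)=z(t_1),$$

backward on $[0,t_1]$. The distance $D=\|\hat z-z\|$ satisfies $\dot D\ge-LD-L|y-s^\star|$ almost everywhere, and $D(t_1)=0$. Hence

$$D(0)\le\int_0^{t_1}Le^{Lt}|y-s^\star|\,dt\le\frac{LB_1}{\mu-L}\le1.$$

Thus $\|\hat z(0)\|\le R_1+1$. By Assumption 5, the solution of (4) from $\hat z(0)$ stays in the ball of radius $Z$, where $\Pi$ is the identity. By uniqueness it coincides with $\hat z$. Therefore $\|z(t_1)\|=\|\hat z(t_1)\|\le Z$.

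In particular, $\|z\|$ never reaches $Z+1$ on $[0,t^*)$. The argument thus applies to every $t_1<t^*$. ∎
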